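# Exact Width and Learned Anchor Points for Sufficient Neural Network Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many neurons a layer needs to be a sufficient statistic for a region-separated input, and gives conditions under which training finds them. Suppose the conditional distribution of the target is constant on each of $m$ convex regions in $\mathbb R^p$. Such regions can meet along $m(m-1)/2$ different hyperplanes. We prove that if they fill a convex set, then $m-1$ neurons are sufficient, in every dimension and for every input density. If $h$ convex gaps must be added to make the union convex, the worst-case width is exactly $\min\{p,\ m-1+h,\ m(m-1)/2\}$. The upper bound follows from a rigidity theorem: $m$ log-concave functions that sum to one on a convex set depend on at most $m-1$ linear forms. For spherical inputs and log-concave class probabilities, the class means are sufficient anchor points, and every stationary point of a network with a linear skip connection has a sufficient first layer. For Gaussian inputs, we determine the smallest Wasserstein deficiency at every width up to a factor of four, and bound the classification error when the classes are only approximately convex.

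**Keywords:** sufficient transformation, region separation, anchor points, convex partition, sliced inverse regression

## 1 Introduction

The first layer of a neural network replaces the input by finitely many inner products, and later layers cannot restore what it discards. Shen and Dong [1] proposed to study this step through statistical sufficiency. They read each neuron as a comparison between the input $X$ and an anchor point, and ask when the layer output $Z$ satisfies $P(Y\mid Z)=P(Y\mid X)$. Their first approach uses infinitely many anchor points. Their second assumes that $P(Y\mid X)$ is constant on each of $m$ convex regions and assigns one anchor point to each region. It promises a finite width that does not depend on the input dimension.

This raises two questions. Are $m$ neurons really enough? And does training find suitable anchor points?

The first question is harder than it looks. Whenever two regions with different conditional distributions share a wall, the normal of that wall must lie in the span of the anchor points, and there can be $m(m-1)/2$ walls. For a linear classifier, the normals are differences of $m$ vectors. For a decision tree, there are only $m-1$ cuts. A general convex partition has neither structure, as a planar pinwheel already shows.

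We answer the first question completely. Arbitrary convex regions can require all $m(m-1)/2$ neurons. If the regions fill a convex set, however, their wall normals always span at most $m-1$ dimensions. Between these extremes, each convex gap costs exactly one more neuron in the worst case. The proof gives one explicit anchor point per region, and it applies equally to soft regions with log-concave membership probabilities.

For the second question we consider spherical inputs. Convexity of the classes then forces every relevant direction to appear in the class means. It follows that a network with a linear skip connection cannot be stationary until its first layer is sufficient, whatever its remaining architecture. For Gaussian inputs we make this quantitative, with constants independent of the dimension.

**Paper Structure.** Section 2 discusses earlier work, and Section 3 gives the definitions. Section 4 contains the rigidity theorem, and Section 5 the exact width and its consequences. Section 6 treats learned anchor points, Section 7 treats approximate sufficiency, and Section 8 concludes. The proofs are in the appendix.

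## 2 Related Work

**Sufficiency of Neural Networks.** The anchor-point view and the notion of region separation are due to Shen and Dong [1]. Xu and Yu [2] show that the first layer of a rank-constrained network recovers the central mean subspace at a global minimizer of the loss. Tang and Li [3] design networks for sufficient dimension reduction. The last two works assume that a low-dimensional sufficient reduction exists.

**Inverse Regression and Class Means.** Sliced inverse regression [4] uses the vectors $E[X\mid Y]$. For spherical inputs these lie in the central subspace, but they need not span it. That they do is the coverage condition, which is assumed in the minimax theory of the method [5]. Inner products with class means also form the graph encoder embedding [6] of an inner-product graph.

Diakonikolas, Iakovidis, Kane and Zarifis [7] use iterated conditional moments to learn multiclass linear classifiers from Gaussian inputs. Their dependence on label noise is better than that of our Theorem 6, while their sample bound is exponential in the number of classes. We use one round of class means and allow arbitrary convex classes. Our symmetry argument for stationary points goes back to Li and Duan [8], and our explicit anchor points are average derivatives in the sense of Härdle and Stoker [9].

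**Convex Partitions and Log-Concavity.** General convex partitions are studied by Cervone and Zwicker [10] and by León and Ziegler [11]. The latter describe them by one hyperplane for each pair of regions. We know of no earlier dimension-free bound on the span of the wall normals below $m(m-1)/2$. A discrete analogue of our bound is Tarsi's lemma [12], which says that a minimally unsatisfiable formula has more clauses than variables.

The closest analytic idea is due to Vempala [13], who finds the relevant directions of a single convex set from the drop in Gaussian variance inside it. We apply the underlying Brascamp–Lieb inequality [14] to all regions at once, with a weight adapted to the support. The use of Caffarelli's contraction to show that a measure nearly splits off a Gaussian factor appears in De Philippis and Figalli [15].

**Contribution of This Work.** We derive a low-dimensional sufficient reduction from convexity alone, and find its exact worst-case dimension. We also prove the coverage condition for every log-concave likelihood with Gaussian input, in a two-sided quantitative form. The resulting guarantee for training holds at every stationary point.

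## 3 Preliminaries

Vectors are columns, $P_V$ is the orthogonal projection onto a subspace $V$, and $C$ denotes an absolute constant that may change between occurrences. The input $X\in\mathbb R^p$ has a Lebesgue density throughout.

### 3.1 Layers and Sufficiency

A statistic $Z=T(X)$ is *sufficient* if $Y$ and $X$ are conditionally independent given $Z$. A layer with $k$ neurons is $Z=\sigma(WX+\beta)$, where $W\in\mathbb R^{k\times p}$. The rows of $W$ are its *anchor points*. The smallest subspace $V$ for which $P_VX$ is sufficient, when it exists, is the *central subspace*.

### 3.2 Hard and Soft Regions

**Definition 1 (Convex Regions and Gaps).** The input is *region-separated with $m$ convex regions* if there are closed convex sets $R_1,\dots,R_m$, with nonempty and pairwise disjoint interiors, such that $X\in\bigcup_iR_i$ almost surely and $P(Y\mid X)$ equals a fixed distribution $q_i$ almost surely on $R_i$.

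The regions have *at most $h$ gaps* if one can add at most $h$ further closed convex sets, keeping all interiors nonempty and disjoint, so that the union is convex. The value $h=\infty$ imposes no condition.

Regions that partition a convex support have $h=0$.

**Definition 2 (Log-Concave Partition).** Let $\Omega\subseteq\mathbb R^p$ be open and convex. A *log-concave partition* of $\Omega$ consists of log-concave functions $a_1,\dots,a_m:\Omega\to[0,1]$, none zero almost everywhere, with $\sum_ia_i=1$ almost everywhere. Its *effective subspace* is $S=N^\perp$, where
$$
N=\{v\in\mathbb R^p:\ \partial_va_i=0\text{ in the sense of distributions on }\Omega,\text{ for all }i\}.
$$

The associated model is
$$
P(Y\mid X=x)=\sum_{i=1}^ma_i(x)\,q_i,\qquad X\in\Omega. \tag{1}
$$
Indicators of convex sets are log-concave, so (1) contains Definition 1 with $h=0$. It also contains every classification model whose log-likelihood is concave in the input, including the multinomial logit and probit models.

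**Lemma 1.** *Each $a_i$ is almost everywhere a function of $P_Sx$, so $P_SX$ is sufficient under (1). If the $q_i$ are linearly independent and the density of $X$ is positive on $\Omega$, then $S$ is the central subspace.*

## 4 Rigidity of Log-Concave Partitions

Let $B\subseteq\Omega$ be a bounded open convex polytope, and let $\ell_1,\dots,\ell_r$ be the signed distances to its facet hyperplanes, positive on $B$. Define a weight and $m$ anchor points by
$$
\psi(x)=\prod_{j=1}^r\max\{\ell_j(x),0\}^3,\qquad \alpha_i=-\int_B a_i(x)\nabla\psi(x)\,dx. \tag{2}
$$
For a hard region, $\alpha_i$ is the integral of the inward unit normal over the walls of the region, weighted by $\psi$.

**Theorem 1 (Rigidity).** *Every log-concave partition with $m$ members satisfies*
$$
\dim S\le m-1 .
$$
*More precisely, there is a polytope $B_0\subseteq\Omega$ such that, whenever $B_0\subseteq B\subseteq\Omega$, the anchor points (2) sum to zero and span $S$.*

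A region may have $m-1$ walls, and (2) merges their normals into one vector. The theorem says that this loses no direction.

The mechanism is easiest to see for a convex partition of $\mathbb R^p$ with a standard Gaussian weight. In a unit direction $v$, each convex region has conditional variance at most one. If all region means are orthogonal to $v$, the law of total variance forces every conditional variance to equal one, and then every region is invariant along $v$. The weight (2) allows the same argument inside any convex set.

## 5 Exact Width of a Sufficient Layer

### 5.1 Fully Connected Layers

**Theorem 2 (Exact Width).** *Let $m\ge2$, $p\ge1$, $h\in\{0,1,\dots,\infty\}$, and*
$$
k^*=\min\Big\{p,\ \ m-1+h,\ \ \frac{m(m-1)}2\Big\}.
$$

*(a) Suppose $X$ is region-separated with $m$ compact convex regions and at most $h$ gaps. Let $\sigma$ be continuous and injective on some open interval, as ReLU and sigmoid are. Then there is a sufficient layer with $k^*$ neurons. There are also networks of width $k^*$ and any depth in which every layer is sufficient.*

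*(b) There is such a pair $(X,Y)$ for which no layer with fewer than $k^*$ neurons is sufficient, whatever its activation.*

Theorems 8 and 9 of [1] are used there to conclude that $m$ neurons are sufficient for any $m$ convex regions. Part (b) shows that this conclusion fails for every $m\ge4$, already for four polytopes in $\mathbb R^5$. Part (a) shows that it holds on every convex support, with one neuron to spare.

The layer in part (a) determines the region that contains $X$. This has three consequences when the regions partition a compact convex support.

- If $P(Y\mid X)$ varies by at most $\epsilon$ in $L^1$ within each region, then $m-1$ neurons give $\|P(Y\mid Z)-P(Y\mid X)\|_1\le\epsilon$.
- If a Bayes classifier has $m$ convex decision regions, then $m-1$ neurons preserve the Bayes error, with no other assumption on $P(Y\mid X)$.
- The distances from $X$ to the $m$ points $\alpha_i$ also determine the region, as do the corresponding Gaussian kernel values. Indeed, differences of squared distances determine $P_SX$.

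### 5.2 Convolutional Layers

The anchor points (2) inherit the symmetry and locality of the regions.

**Corollary 1.** *Let a finite group $\Gamma$ of coordinate permutations preserve $\Omega$ and permute a log-concave partition, so that $a_{\gamma i}(\gamma x)=a_i(x)$. Then the spanning anchor points can be chosen with $\alpha_{\gamma i}=\gamma\alpha_i$. If $a_i$ depends only on the coordinates in a patch $Q_i$, then $\alpha_i$ is supported on $Q_i$.*

Take $\Gamma$ to be the cyclic shifts of an image with bounded pixel values. Then one convolutional filter for each orbit of regions gives a sufficient layer. The regions need not contain fixed reference patches, as they do in [1, Section 9].

### 5.3 Distribution-Free Sample Size

Let $\mathcal F$ be the following class of classifiers. Apply $m-1$ linear neurons, perform one affine test on their output for each pair of classes, and return the class that wins all its tests. If there is none, return class 1.

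**Corollary 2.** *Suppose $Y$ is the index of the region containing $X$, among $m\ge2$ convex regions with no gaps. Then some member of $\mathcal F$ has zero error. With probability at least $1-\delta$, every member that fits $n$ independent observations has error at most*
$$
C\,\frac{(mp+m^3)\log(mn)+\log(1/\delta)}{n}.
$$

Describing the walls separately takes order $m^2p$ parameters. For $p\ge m^2$, the corollary replaces this by $mp$, the size of a single softmax layer.

## 6 Sufficiency of Learned Anchor Points

Let $Y\in\{1,\dots,K\}$, with class probabilities $\pi_y>0$ and class means $c_y=E[X\mid Y=y]$. Consider a network with a linear skip connection, whose logits are
$$
F(x)=Ax+g_\theta(Wx).
$$
The function $g_\theta$ is arbitrary. It contains the biases, the activations and all later layers. The population loss is
$$
\mathcal L=E\big[-\log\operatorname{softmax}_Y F(X)\big]+\tfrac\lambda2\|A\|_F^2+\operatorname{pen}(W,\theta),\qquad\lambda\ge0,
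$$
and we consider only parameters at which it is finite.

**Theorem 3 (Class Means and Stationary Points).** *Let $X$ have a positive, spherically symmetric density and a finite mean. Suppose (1) holds on $\mathbb R^p$ with linearly independent $q_1,\dots,q_m$.*

*(a) The class means span the central subspace.*

*(b) If $\nabla_A\mathcal L=0$, then $(AX,WX)$ is sufficient. So is $(AX,\sigma(WX+\beta))$ for every injective activation $\sigma$.*

The hypothesis covers convex classes and log-concave class probabilities, also after label noise with an invertible confusion matrix. Elliptical inputs reduce to spherical ones by a linear change of variables and centering.

Part (b) applies to saddle points and poor local minima, and to first layers far narrower than $p$. At such a point the network may predict badly, but its first layer has lost no information about $Y$.

## 7 Approximate Sufficiency and Optimal Loss Bounds

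In this section $X\sim N(0,I_p)$.

### 7.1 Deficiency at Every Width

Given a statistic $Z$, draw a reconstructed input $\tilde X$ from $P(X\mid Z)$, conditionally independently of $(X,Y)$ given $Z$. Define the *deficiency*
$$
\Delta(Z)=E\,\mathcal W_2^2\big(P(X\mid Y),\,P(\tilde X\mid Y)\big),
$$
where $\mathcal W_2$ is the quadratic Wasserstein distance. It vanishes exactly when $Z$ is sufficient. If the loss of a predictor is $L$-Lipschitz in the input, then feeding it $\tilde X$ in place of $X$ changes its risk by at most $L\sqrt{\Delta(Z)}$.

Let $M=\operatorname{Cov}(E[X\mid Y])$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, and put
$$
\tau(V)=\operatorname{tr}(P_{V^\perp}M).
$$

**Theorem 4 (Two-Sided Deficiency Bound).** *Suppose $Y$, discrete or continuous, has a conditional density $p(y\mid x)$ that is log-concave in $x$. Then for every subspace $V$,*
$$
\tau(V)\le\Delta(P_VX)\le4\,\tau(V).
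$$
*In particular, the column space of $M$ is the central subspace. Moreover, over all layers $Z$ with $k$ neurons and any activation,*
$$
\sum_{j>k}\lambda_j\ \le\ \inf_Z\Delta(Z)\ \le\ 4\sum_{j>k}\lambda_j .
$$
*The $k$ leading eigenvectors of $M$, with an injective activation, satisfy the upper bound.*

Thus first moments control the whole conditional distribution, with no dependence on the dimension or the number of classes. This yields guarantees away from stationarity and from finite samples.

**Theorem 5 (Gradients and Samples).** *Let $Y\in\{1,\dots,m\}$ have log-concave class probabilities $P(Y=y\mid X=x)$.*

*(a) For the network of Section 6, at every parameter value,*
$$
\Delta\big((AX,WX)\big)\le\frac{4\,\|\nabla_A\mathcal L\|_F^2}{\min_y\pi_y}.
$$

*(b) If $\hat V$ is the span of the sample class means of $n\ge2$ independent observations, then*
$$
E\,\Delta(P_{\hat V}X)\le\frac{8m(p+\log n)}{n}.
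$$

Neither bound needs a margin or an eigenvalue gap.

### 7.2 Classification Error for Approximately Convex Classes

The last result allows the classes to be nonconvex, and allows the convex sets that approximate them to leave arbitrary gaps. Write $\operatorname{Err}^*(Z)$ for the Bayes error based on $Z$.

**Theorem 6 (Stability).** *Let $Y\in\{1,\dots,m\}$ with $m\ge2$. Suppose there are convex sets $R_1,\dots,R_m$ with disjoint interiors such that $P(X\notin R_Y)\le\eta\le1$. Then for every subspace $V$,*
$$
\operatorname{Err}^*(P_VX)\le C\Big[m^2\log m\,\Big(\tau(V)+m\eta\log\frac e\eta\Big)\Big]^{1/3},
$$
*where the term in $\eta$ is zero if $\eta=0$. We have $\tau(V)=0$ when $V$ is the span of the class means, which has dimension at most $m-1$. We also have $\tau(V)=0$ when $V$ is the span of the rows of $A$ and $W$ at a stationary point.*

The hypothesis says that $m(m-1)/2$ pairwise linear tests identify the class with error at most $\eta$. The conclusion is that $m-1$ neurons then also allow a small error.

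The factor $m^2$ in front of $\tau(V)$ cannot be reduced in order. Take $m$ equiprobable parallel slabs whose normal makes an angle $\vartheta$ with $V$, where $\sin\vartheta=1/m$. Then $\tau(V)\le m^{-2}$. The unobserved part of the normal coordinate has standard deviation $1/m$, comparable to the width of the central slabs, so the error stays bounded away from zero.

## 8 Conclusion

One neuron per convex region is enough when the regions fill a convex set, and each convex gap can cost one more neuron. For spherical inputs, class means and stationary points supply sufficient anchor points. Table 1 summarizes the results.

**Table 1.** Sufficiency under region separation.

| Regions | Input | Anchor points | Guarantee |
|---|---|---|---|
| Convex, $h$ gaps | Any density | Constructed | Worst-case width $\min\{p,m-1+h,\binom m2\}$ |
| Log-concave partition | Any density | Formula (2) | $m-1$ linear neurons |
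| Log-concave partition, independent $q_i$ | Spherical | Class means or stationary point | Exact sufficiency |
| Log-concave likelihood | Gaussian | Eigenvectors of $M$ | Optimal deficiency up to a factor 4 |
| Approximately convex | Gaussian | Class means or stationary point | Dimension-free error bound |

The width theorem concerns the information kept by a layer. It does not bound the size of the network that decodes this information. The training results concern the population loss, and they use both the symmetry of the input and the skip connection. Efficient recovery of $m-1$ sufficient anchor points under a general input distribution remains open.

# APPENDIX

## A Proofs

### A.1 Cited Results

**Fact A (Brascamp–Lieb [14, 16]).** Let $B$ be open and convex. Let $U\in C^2(B)$ have positive definite Hessian, let $a$ be log-concave on $B$, and let $\nu$ be a probability measure with density proportional to $ae^{-U}$. For every $g\in C^1(B)\cap L^2(\nu)$,
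$$
\operatorname{Var}_\nu(g)\le\int\langle(\nabla^2U)^{-1}\nabla g,\nabla g\rangle\,d\nu .
$$

The usual statement has $a=1$. To include $a$, restrict to a convex body in the interior of $\{a>0\}$, and approximate $-\log a$ uniformly there by smooth convex functions. Adding such a function to $U$ only decreases the inverse Hessian. Pass to the limit, and then exhaust the interior of $\{a>0\}$.

**Fact B (Caffarelli [17, 18]).** Let a probability measure $\nu$ have a log-concave density, possibly vanishing on part of the space, with respect to $N(0,I_p)$. Then $\nu$ is the image of $N(0,I_p)$ under a $1$-Lipschitz map that is the gradient of a convex function.

**Fact C (Nazarov; see [19]).** Let a polyhedron be defined by at most $m$ linear inequalities with unit normals. Relaxing each inequality by $s>0$ increases its standard Gaussian measure by at most $s(\sqrt{2\log m}+2)$.

**Fact D ([20, Theorem 8.6]).** Let $\phi$ be a closed proper convex function. If $\liminf_{t\to\infty}\phi(x_0+tv)<\infty$ for one $x_0$, then $t\mapsto\phi(x+tv)$ is nonincreasing for every $x$.

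### A.2 Proof of Lemma 1

Mollify $a_i$ at radius $\varepsilon$. The result is defined on the convex set $\Omega_\varepsilon$ of points of $\Omega$ at distance more than $\varepsilon$ from its complement. Its derivatives along $N$ vanish, so it is constant on each convex set $\Omega_\varepsilon\cap(x+N)$. As $\varepsilon\to0$, the mollifications converge to $a_i$ almost everywhere. Hence $a_i$ is almost everywhere a function of $P_Sx$, and (1) gives sufficiency.

If the $q_i$ are linearly independent, then $P(Y\mid X)$ determines each $a_i(X)$. If also the density is positive and $P_VX$ is sufficient, each $a_i$ is almost everywhere on $\Omega$ a function of $P_Vx$. Thus $V^\perp\subseteq N$, that is, $S\subseteq V$. ∎

### A.3 Proof of Theorem 1

For a polytope $B\subseteq\Omega$, let $N(B)$ be the space of vectors $v$ such that $\partial_va_i=0$ on $B$ for all $i$. Along an increasing sequence of polytopes that exhausts $\Omega$, these spaces decrease to $N$, so they eventually equal $N$. Choose $B_0$ in the sequence with $N(B_0)=N$ and $\int_{B_0}a_i>0$ for all $i$. Every $B$ between $B_0$ and $\Omega$ has the same two properties. Fix such a $B$.

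The weight $\psi$ is $C^2$ on $\mathbb R^p$ and has compact support. Hence
$$
\sum_i\alpha_i=-\int\nabla\psi=0 .
$$
If $v\in N$, then $a_i$ is constant along almost every chord of $B$ parallel to $v$, and $\psi$ vanishes at both ends of the chord. Therefore $\langle\alpha_i,v\rangle=0$, which shows $\alpha_i\in S$.

It remains to show that every $v$ orthogonal to all the $\alpha_i$ lies in $N$. On $B$ write $\psi=e^{-U}$, where $U=-3\sum_j\log\ell_j$. The Hessian
$$
\nabla^2U=3\sum_j\ell_j^{-2}\,\nabla\ell_j\nabla\ell_j^{\top}
$$
is positive definite, because the facet normals of a bounded polytope span $\mathbb R^p$. Put $f=\partial_vU$. Then
$$
\nabla f=(\nabla^2U)v,\qquad\partial_v\psi=-f\psi,\qquad\partial_v^2\psi=(f^2-\partial_v^2U)\psi . \tag{3}
$$
The functions $f^2\psi$ and $(\partial_v^2U)\psi$ are bounded, because of the third powers in (2). Also
$$
\int a_i\psi f=\langle\alpha_i,v\rangle=0 . \tag{4}
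$$

On the linear span of $f$ and $C_c^\infty(B)$, define the symmetric bilinear forms
$$
\mathcal Q_i(g,g')=\int a_i\psi\,\Big[\langle(\nabla^2U)^{-1}\nabla g,\nabla g'\rangle-gg'\Big]+\frac{\int a_i\psi g\ \int a_i\psi g'}{\int a_i\psi}.
$$
By Fact A, each $\mathcal Q_i$ is positive semidefinite. By (3) and (4),
$$
\mathcal Q_i(f,f)=\int a_i\psi\,(\partial_v^2U-f^2)=-\int a_i\,\partial_v^2\psi .
$$
Since $\sum_ia_i=1$, these nonnegative numbers sum to $-\int\partial_v^2\psi=0$. So each of them is zero.

The Cauchy–Schwarz inequality for $\mathcal Q_i$ now gives, for every $g\in C_c^\infty(B)$,
$$
0=\mathcal Q_i(f,g)=\int a_i\psi\,(\partial_vg-fg)=\int a_i\,\partial_v(\psi g).
$$
As $\psi$ is smooth and positive on $B$, the products $\psi g$ range over all of $C_c^\infty(B)$. Thus $\partial_va_i=0$ on $B$ for every $i$, and $v\in N(B)=N$.

The $m$ vectors $\alpha_i$ therefore span $S$. They sum to zero, so $\dim S\le m-1$. ∎

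### A.4 Proof of Theorem 2

**(a)** Each of the following linear maps determines the region of $X$ almost surely.

- The identity, which has rank $p$.
- The map whose rows are normals of separating hyperplanes, one for each pair of regions. Its rank is at most $m(m-1)/2$.
- For finite $h$, the projection onto the effective subspace of the indicators of the regions and gaps, with $\Omega$ the interior of their union. By Theorem 1 and Lemma 1, it determines the region and has rank at most $m-1+h$.

Hence some $W$ with $k^*$ rows determines the region. Since $X$ is bounded, we can rescale $W$ and choose $\beta$ so that every coordinate of $WX+\beta$ lies in an interval where $\sigma$ is injective. The layer output then determines $WX$, and so it is sufficient. Each further layer can encode its bounded input injectively in the same way.

**(b)** Put $n=\min\{m-1,k^*\}$. Choose a set $\mathcal E$ of $k^*-n$ pairs $(i,j)$ with $1\le i<j\le n$. The definition of $k^*$ makes this possible and gives $|\mathcal E|\le h$. We construct $n+1$ regions and $|\mathcal E|$ gaps in $\mathbb R^{k^*}$.

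Use coordinates $u_1,\dots,u_n$ and $t_{ij}$, $(i,j)\in\mathcal E$, on the polytope
$$
D=\Big\{u_i\ge0,\quad\sum_iu_i\le5,\quad0\le t_{ij}\le\tfrac14\Big\}.
$$
Set $t_{ij}=0$ for the other pairs $i<j$. For $i<j$ define $z_{ij}=u_i-u_j-t_{ij}$ and $z_{ji}=-z_{ij}$. Inside $D$, let
$$
\begin{aligned}
R_0&=\{u_i\le2\text{ for all }i\},\\
R_i&=\{u_i\ge2,\ z_{ij}\ge0\text{ for all }j\ne i\},&&1\le i\le n,\\
G_{ij}&=\{u_i\ge2\ge u_j,\ z_{ij}\le0\},&&(i,j)\in\mathcal E .
\end{aligned}
$$
These are convex polytopes with nonempty interiors. To see that they tile $D$, take a point at which no defining inequality is tight. At most two of its $u$-coordinates exceed $2$.

- If none does, the point lies only in $R_0$.
- If $u_i$ and $u_j$ do, then $u_l<1$ for every other $l$, so $z_{il}>0$ and $z_{jl}>0$. The point lies in exactly one of $R_i$ and $R_j$, and in no gap.
- If only $u_i$ does, then $z_{ij}<0$ forces $(i,j)\in\mathcal E$ and $u_j>7/4$. At most one $j$ has this property, since $2+2\cdot\frac74>5$. The point lies only in that $G_{ij}$ if there is one, and otherwise only in $R_i$.

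Near an interior point of $D$ with $u_i=2$ and the other $u$-coordinates small, the regions $R_0$ and $R_i$ share the wall $u_i=2$. For $(i,j)\in\mathcal E$, take an interior point with $u_i=2.2$, $u_j=2.1$, $t_{ij}=0.1$ and the other $u$-coordinates small. Near it, $R_i$ and $R_j$ share the wall $z_{ij}=0$. The $k^*$ linear forms $u_i$ and $z_{ij}$, $(i,j)\in\mathcal E$, are linearly independent.

Multiply all the sets by $[0,1]^{p-k^*}$. Let $X$ be uniform on the union of the regions, and let $Y$ be the index of its region. If $n+1<m$, subdivide the regions, without changing $Y$, to obtain $m$ of them.

Suppose $W$ has rank less than $k^*$. Then its kernel contains a vector $v$ that is not parallel to one of the $k^*$ walls. Hence there are a small ball $O$ and a number $s$ such that $O$ and $O+sv$ lie in regions with different values of $Y$. The law of $WX$ is the same given $X\in O$ as given $X\in O+sv$. So $Y$ is not almost surely a function of $WX$. Since $Y$ is a function of $X$, no function of $WX$ is sufficient. ∎

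### A.5 Proofs of Corollaries 1 and 2

For Corollary 1, let $B$ be the convex hull of the $\Gamma$-orbit of $B_0$. Then $\psi$ is $\Gamma$-invariant, and a change of variables in (2) gives $\alpha_{\gamma i}=\gamma\alpha_i$. If $a_i$ does not depend on coordinate $j$, integration along chords in that direction shows that the $j$th entry of $\alpha_i$ is zero. ∎

For Corollary 2, Lemma 1 shows that the projections onto $S$ of the interiors of the regions are disjoint open convex subsets of $S$. They can be separated pairwise by hyperplanes in $S$. Since $\dim S\le m-1$, some member of $\mathcal F$ has zero error.

A member of $\mathcal F$ has $d\le mp+m^3$ parameters. Its predictions on $2n$ points are determined by the signs of at most $nm^2$ quadratic polynomials in these parameters. Warren's bound [21] allows at most $(Cnm^2)^d$ sign patterns.

If a class has at most $\Phi$ error patterns on any $2n$ observations, then with probability at least $1-\delta$ every member consistent with $n$ observations has error at most $C\log(2\Phi/\delta)/n$ [22]. This gives the claim. ∎

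### A.6 Proof of Theorem 3

For a unit vector $v$, write $x'=x-2\langle x,v\rangle v$. This reflection preserves the law of $X$.

**(a)** Let $b_i=E[a_i(X)X]$. By (1), $\pi_yc_y=\sum_iq_i(y)b_i$. The $q_i$ are linearly independent, so the $c_y$ and the $b_i$ have the same span. By symmetry,
$$
2\langle b_i,v\rangle=E\big[\langle X,v\rangle\,(a_i(X)-a_i(X'))\big]. \tag{5}
$$
This vanishes for $v\in N$, so $b_i\in S$.

Conversely, let the unit vector $v$ be orthogonal to every $b_i$. After a change on a null set, each $-\log a_i$ is a closed proper convex function. Suppose the set $\mathcal I=\{i:\partial_va_i\ne0\}$ is nonempty.

The function $\sum_{i\in\mathcal I}a_i=1-\sum_{i\notin\mathcal I}a_i$ is invariant along $v$ and is not zero almost everywhere. By Fubini's theorem, it equals a positive constant almost everywhere on some line $x_0+\mathbb Rv$. So some $i\in\mathcal I$ satisfies $\limsup_{t\to\infty}a_i(x_0+tv)>0$. By Fact D, this $a_i$ is nondecreasing along every line in direction $v$.

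The integrand in (5) is then nonnegative and has mean zero, so $a_i(x)=a_i(x')$ almost everywhere. A monotone function on a line that is almost everywhere even is constant. Hence $\partial_va_i=0$, a contradiction. Thus $v\in N$, and the $b_i$ span $S$. By Lemma 1, $S$ is the central subspace.

**(b)** Let $V$ be the span of the rows of $A$ and $W$. Cross-entropy is Lipschitz in the logits, so we may differentiate under the expectation:
$$
\nabla_A\mathcal L=E\big[(\operatorname{softmax}F(X)-e_Y)X^\top\big]+\lambda A,
$$
where $e_Y$ is the one-hot vector of $Y$.

For a unit vector $v\perp V$ we have $Av=0$ and $F(x')=F(x)$. By symmetry, $E[\operatorname{softmax}F(X)\langle X,v\rangle]=0$. Hence the $y$th entry of $(\nabla_A\mathcal L)v$ is $-\pi_y\langle c_y,v\rangle$. Summing squares over an orthonormal basis of $V^\perp$ gives
$$
\sum_y\pi_y^2\,\|P_{V^\perp}c_y\|^2\le\|\nabla_A\mathcal L\|_F^2 . \tag{6}
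$$
This inequality uses no assumption on $P(Y\mid X)$. If the gradient vanishes, then $V$ contains all class means, and so contains $S$ by part (a). The pair $(AX,WX)$ determines $P_VX$ and is therefore sufficient. ∎

### A.7 Proof of Theorem 4

From here on, write $\Pi=P_{V^\perp}$.

**Lemma 2.** *Let $\nu$ be as in Fact B, with mean $c$ and covariance $\Sigma$. Let $\tilde\nu$ be the product of its marginal on $V$ and the standard Gaussian measure on $V^\perp$. Then $\operatorname{tr}(\Pi(I-\Sigma))\ge0$ and*
$$
\mathcal W_2^2(\nu,\tilde\nu)\le\|\Pi c\|^2+3\operatorname{tr}\big(\Pi(I-\Sigma)\big).
$$

*Proof.* Let $T$ be the map of Fact B, let $G\sim N(0,I_p)$, and put $H=\nabla T(G)$ and $J=I-H$. Almost surely $H$ is symmetric with eigenvalues in $[0,1]$, so $H^2+J^2\preceq I$.

The Gaussian Poincaré inequality states that $\operatorname{Var}g(G)\le E\|\nabla g(G)\|^2$ for Lipschitz $g$. Applied to the coordinates of $\Pi T$, it gives $\operatorname{tr}(\Pi\Sigma)\le E\operatorname{tr}(\Pi H^2)$. Therefore
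$$
\kappa:=E\|\Pi J\|_F^2\le\operatorname{tr}\Pi-E\operatorname{tr}(\Pi H^2)\le\operatorname{tr}\big(\Pi(I-\Sigma)\big).
$$

Let $G'$ be an independent copy of $G$, and put $G''=P_VG+\Pi G'$. Then $G''$ is standard Gaussian and independent of $\Pi G$. So $T(G)$ has law $\nu$, and $P_VT(G'')+\Pi G$ has law $\tilde\nu$. We bound the two orthogonal parts of their difference.

The Poincaré inequality gives
$$
E\|\Pi(T(G)-G)\|^2\le\|\Pi c\|^2+\kappa .
$$
Given $P_VG$, the vectors $T(G)$ and $T(G'')$ are independent and identically distributed. The Poincaré inequality on $V^\perp$ then gives
$$
E\|P_V(T(G)-T(G''))\|^2\le2E\|P_VH\Pi\|_F^2=2E\|P_VJ\Pi\|_F^2\le2\kappa .
$$
Adding the two bounds proves the lemma. ∎

For almost every $y$, the law $\nu_y$ of $X$ given $Y=y$ has density proportional to $p(y\mid x)$ with respect to $N(0,I_p)$. When $Z=P_VX$, the law of $\tilde X$ given $Y=y$ is $\tilde\nu_y$. The law of total covariance gives
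$$
E\big[I-\operatorname{Cov}(X\mid Y)\big]=M,\qquad\text{and also}\qquad E\|\Pi E[X\mid Y]\|^2=\tau(V).
$$
Averaging Lemma 2 over $Y$ yields $\Delta(P_VX)\le4\tau(V)$.

For the lower bound, let $Z$ be any function of $P_VX$. Then $E[\Pi X\mid Z]=0$, so $E[\Pi\tilde X\mid Y]=0$. The distance $\mathcal W_2$ is at least the distance between the means, so $\Delta(Z)\ge\tau(V)$.

It follows that $P_VX$ is sufficient exactly when $V$ contains the column space of $M$. Finally, a layer with $k$ neurons is a function of $P_VX$ for some $V$ with $\dim V\le k$. The minimum of $\tau(V)$ over such subspaces is $\sum_{j>k}\lambda_j$, attained by the span of the leading eigenvectors. ∎

### A.8 Proof of Theorem 5

Here $\tau(V)=\sum_y\pi_y\|\Pi c_y\|^2$, so part (a) follows from (6) and Theorem 4.

For part (b), let $n_y$ be the number of observations in class $y$ and $\hat c_y$ their mean, with $\hat c_y=0$ if $n_y=0$. Since $\hat c_y\in\hat V$,
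$$
\tau(\hat V)\le\sum_y\pi_y\|c_y-\hat c_y\|^2 .
$$
Lemma 2 with $\Pi=I$ gives $\operatorname{tr}\operatorname{Cov}(X\mid Y=y)\le p$. Also
$$
E\big[1\{n_y>0\}/n_y\big]\le2E\big[1/(n_y+1)\big]\le\frac2{n\pi_y}.
$$
So the event $n_y>0$ contributes at most $2p/n$ to the expectation of the $y$th term.

Jensen's inequality gives
$$
e^{\|c_y\|^2}\le E\big[e^{\langle c_y,X\rangle}\mid Y=y\big]\le e^{\|c_y\|^2/2}/\pi_y,
$$
so $\|c_y\|^2\le2\log(1/\pi_y)$. With $z=n\pi_y$, the event $n_y=0$ therefore contributes at most
$$
\frac2n\,ze^{-z}\Big(\log n+\log\frac1z\Big)\le\frac{2(1+\log n)}{en}\le\frac{2\log n}n .
$$
Thus $E\,\tau(\hat V)\le2m(p+\log n)/n$, and Theorem 4 completes the proof. ∎

### A.9 Proof of Theorem 6

Write $\omega=\eta\log(e/\eta)$. We may assume $\eta>0$, since the case $\eta=0$ follows by letting $\eta\downarrow0$.

**Reduction to polyhedra.** Discard the sets $R_i$ with empty interior, which are null. Choose a separating hyperplane for each remaining pair, and enlarge each $R_i$ to the polyhedron cut out by its hyperplanes. The interiors remain disjoint. All the normals lie in a subspace $V_0$ of dimension at most $m^2/2$.

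Let $Y'$ be the index of the polyhedron containing $X$, with $Y'=0$ if there is none. Then $P(Y'\ne Y)\le\eta$. For the remaining indices $i\ge1$, put $\pi_i'=P(Y'=i)$. Let $\nu_i$ be the law of $X$ given $Y'=i$, with mean $c_i'$ and covariance $\Sigma_i$. Put $\tau'=\sum_i\pi_i'\|\Pi c_i'\|^2$.

**Comparison of means.** If a random variable $\xi$ satisfies $|\xi|\le1$ and $E|\xi|\le t\le1$, then
$$
\|E[\xi X]\|\le Ct\sqrt{\log(e/t)} . \tag{7}
$$
This is Hölder's inequality with exponent $r=2\log(e/t)$, since a standard normal variable has $L^r$ norm at most $\sqrt r$.

Let $\eta_i\le\eta$ be the probability that exactly one of $Y=i$ and $Y'=i$ occurs. If $\pi_i'\le\eta_i$, then (7) gives $\pi_i'\|c_i'\|^2\le C\omega$. Otherwise $\pi_i\le2\pi_i'$, and (7) gives
$$
\pi_i'\|\Pi c_i'\|^2\le\frac{2\pi_i^2\|\Pi c_i\|^2+2\|\pi_i'c_i'-\pi_ic_i\|^2}{\pi_i'}\le4\pi_i\|\Pi c_i\|^2+C\omega .
$$
Hence $\tau'\le4\tau(V)+Cm\omega$.

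**Contribution of the gaps.** Since $E\|\Pi X\|^2=\operatorname{tr}\Pi$,
$$
\sum_i\pi_i'\operatorname{tr}\big(\Pi(I-\Sigma_i)\big)=\tau'+E\big[(\|\Pi X\|^2-\operatorname{tr}\Pi)\,1\{Y'=0\}\big]. \tag{8}
$$
The event $Y'=0$ depends only on $P_{V_0}X$. So we may replace $\|\Pi X\|^2-\operatorname{tr}\Pi$ by its conditional expectation $X^\top\Lambda X-\operatorname{tr}\Lambda$, where $\Lambda=P_{V_0}\Pi P_{V_0}$.

This quadratic polynomial has $L^2$ norm $\sqrt2\|\Lambda\|_F\le m$. By Gaussian hypercontractivity, its $L^r$ norm is at most $(r-1)m$ for $r\ge2$. Since $P(Y'=0)\le\eta$, Hölder's inequality with $r=2\log(e/\eta)$ bounds the last term of (8) by $Cm\omega$. Lemma 2 now gives
$$
\sum_i\pi_i'\,\mathcal W_2^2(\nu_i,\tilde\nu_i)\le\rho:=C\big(\tau(V)+m\omega\big). \tag{9}
$$

**A classifier.** Given $P_VX$, form $\tilde X=P_VX+\Pi G$ with an independent standard Gaussian $G$. Return the index of the polyhedron containing $\tilde X$, or class 1 if there is none.

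Given $Y'=i\ge1$, the vector $\tilde X$ has law $\tilde\nu_i$, while $\nu_i$ is supported on $R_i$. So (9) and Markov's inequality give
$$
P\big(Y'\ge1,\ \operatorname{dist}(\tilde X,R_{Y'})>s\big)\le\rho/s^2 .
$$
Unconditionally, $\tilde X$ is standard Gaussian. Fact C therefore gives
$$
\sum_iP\big(0<\operatorname{dist}(\tilde X,R_i)\le s\big)\le Cms\sqrt{\log m}.
$$
The error of this randomized classifier, and hence $\operatorname{Err}^*(P_VX)$, is at most
$$
\eta+\rho/s^2+Cms\sqrt{\log m}.
$$
Choose $s^3=\rho/(m\sqrt{\log m})$. Since $\eta\le\omega^{1/3}$, this proves the stated bound.

Finally, $\sum_y\pi_yc_y=0$, so the class means span at most $m-1$ dimensions. We have $\tau(V)=0$ whenever $V$ contains them, and by (6) this is the case at every stationary point. ∎
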